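\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Nnc}{\mathsf{N}^{\mathsf{nc}}}
\newcommand{\Nc}{\mathsf{N}^{\mathsf{c}}}
\newcommand{\Na}{\mathsf{N}^{\mathsf{a}}}
\newcommand{\sig}{\mathsf{Sig}}
\newcommand{\ren}{\mathsf{ren}}
\newcommand{\Cx}{\mathsf{Cx}}
\newcommand{\rep}{\mathfrak{A}}
\newcommand{\anchor}{\mathbf{a}}
\newcommand{\fnd}{f_{\mathsf{nd}}}
\newcommand{\fold}{f^{0}_{\mathsf{nd}}}
\newcommand{\ct}[1]{\mathtt{#1}}
\newcommand{\icpo}{\ct{isContextualPartOf}}
\newcommand{\iic}{\ct{isInContext}}
\newcommand{\Nd}{\textit{NdTerms}}

\begin{document}

\title{A Short Proof of the Soundness of NdTerms, with Two Necessary Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The \Nd{} construction of Zimmermann and Gim\'enez-Garc\'ia encodes an ontology and a contextual annotation in a single Description Logic ontology. Their main theorem says that the result is consistent if the ontology is consistent, the annotation is model extensible, and their signatures are disjoint. As printed, this is false. Two corrections are needed, both taken for granted in their argument: the restrictions ${\leq}n$ and ${\geq}0$ must be relativized, and the annotation must not use the two linking roles of the encoding. We prove the corrected theorem for the entire language, without assuming disjoint signatures. The proof redefines some symbols in a model of the annotation, and checks the result by an induction with one step common to all constructors. The same induction gives preservation of inconsistency and entailment under conditions on signatures. It also gives soundness for several contexts with disjoint renamings and jointly model extensible annotations.
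\end{abstract}

\section{Introduction}\label{sec:intro}

A statement often comes with a source, a period of validity or a degree of confidence, and a reasoner should have access to both the statement and its circumstances. One tradition, going back to McCarthy~\cite{McCarthy}, builds contexts into the logic. Another keeps the logic and rewrites the statements. For instance, 4dFluents~\cite{WeltyFikes} replaces individuals by their temporal parts, NdFluents~\cite{NdFluents} does so for arbitrary contexts, and singleton properties~\cite{Singleton} and NdProperties~\cite{NdProperties} act on roles instead.

Zimmermann and Gim\'enez-Garc\'ia~\cite{ZG} formalized such rewritings for Description Logics (DLs) and proposed \Nd, which renames every term and relativizes every axiom.\footnote{See also their workshop paper~\cite{ZGworkshop}. All our numbered references, comparisons and corrections concern the arXiv text~\cite{ZG}.} Their main result~\cite[Theorem~1]{ZG} is that \Nd{} is sound: under suitable hypotheses it creates no contradiction. They derive it from a theorem on extending models of relativized ontologies and a gluing argument. The former rests on a structural induction that is only sketched.

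The printed statement cannot be proved, because it has counterexamples of two kinds. First, the number restrictions ${\leq}nR.C$ and ${\geq}0R.C$ are left unrelativized. Second, nothing stops the annotation from constraining the two roles that link renamed terms to their originals and to their context. \emph{We correct these two points and give a short, complete proof of soundness for every consistent ontology and every model extensible annotation that leaves the linking roles alone.} The language is not restricted, and the hypothesis of disjoint signatures is dropped.

The idea is to use a model of the annotation as it stands. Once it is large enough, a model of the ontology can be written into its unused vocabulary. Nothing has to be glued, and the only thing to compute is the value of a translated expression.

Sections~\ref{sec:prelim} and~\ref{sec:context} fix the definitions. Section~\ref{sec:nd} contains the proof, the counterexamples, and the preservation results. Section~\ref{sec:multi} treats several contexts, Sect.~\ref{sec:other} compares the argument with earlier work, and Sect.~\ref{sec:discussion} concludes.

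\section{Preliminaries}\label{sec:prelim}

We work in the DL of~\cite{ZG}. Any \emph{term} may serve as an individual, a concept and a role. An \emph{interpretation} $\I$ thus has a non-empty domain $\Delta^\I$ and gives each term $t$ three values: $t^{\I_u}\in\Delta^\I$, $t^{\I_c}\subseteq\Delta^\I$ and $t^{\I_r}\subseteq(\Delta^\I)^2$. For terms, $s^\M=t^\I$ means that all three values agree.

Concepts have \emph{arity} $k=1$ and roles have arity $k=2$. They are built from terms with the constructors of Table~\ref{tab:dl}. The value of an expression $X$ in the table is
\begin{equation}\label{eq:sem}
X^\I=\{z\in(\Delta^\I)^k\mid\varphi(z)\},
\end{equation}
where $\varphi$ is the condition listed for it. This is the usual semantics, with $R^+$ denoting reflexive-transitive closure as in~\cite{ZG}.

\begin{table}[t]
\caption{The constructors. The tuple $z$ is $x$ for concepts and $(x,y)$ for roles, and $Y,Z$ are two concepts or two roles. In the last column, each constituent stands for its value.}\label{tab:dl}
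\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
 & Expression & Condition $\varphi(z)$\\
\hline
Bounded & $\bot$ & false\\
 & $\{u_1,\dots,u_m\}$ & $x=u_i$ for some $i$\\
 & $Y\sqcup Z$ & $z\in Y$ or $z\in Z$\\
 & $Y\sqcap Z$ & $z\in Y$ and $z\in Z$\\
 & $C\times D$ & $x\in C$ and $y\in D$\\
 & $R^-$ & $(y,x)\in R$\\
 & $R\circ S$ & $(x,w)\in R$ and $(w,y)\in S$ for some $w$\\
 & $\exists R.C$ & $(x,w)\in R$ for some $w\in C$\\
 & ${\geq}nR.C$, $n\geq1$ & $(x,w)\in R$ for at least $n$ elements $w\in C$\\
\hline
Unbounded & $\top$, ${\geq}0R.C$ & true\\
 & $\neg Y$ & $z\notin Y$\\
 & $\forall R.C$ & $w\in C$ whenever $(x,w)\in R$\\
 & ${\leq}nR.C$ & $(x,w)\in R$ for at most $n$ elements $w\in C$\\
 & $R^+$ & $x=y$, or a finite $R$-path leads from $x$ to $y$\\
\hline
\end{tabular}
\end{table}

Two facts can be read off the table.
\begin{itemize}
\item[(a)] The condition $\varphi$ is determined by the constructor and the values of the immediate constituents. It never refers to the domain.
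\item[(b)] If the constructor is bounded and $\varphi(z)$ holds, then each coordinate of $z$ occurs in one of those values.
\end{itemize}

An \emph{axiom} is an inclusion $Y\sqsubseteq Z$ between two concepts or two roles, or an \emph{assertion} $C(u)$ or $R(u,v)$. It is satisfied when the corresponding inclusion or membership holds between the values. An \emph{ontology} $O$ is a possibly infinite set of axioms, and $\sig(O)$ is the set of terms occurring in them.\footnote{In~\cite{ZG} a signature may also list unused terms. These have no effect on the contextualization, which is defined axiom by axiom.} Models, consistency and entailment have their usual meanings.

\section{Contextualization of Statements}\label{sec:context}

We need three notions from~\cite{ZG}.

\begin{definition}[Contextual annotation]
A \emph{contextual annotation} is a set $K$ of assertions with a distinguished term $\anchor$, its \emph{anchor}.\footnote{In~\cite{ZG} the other terms of $K$ must also be connected to $\anchor$ by role assertions. Our proofs do not need this. To make any of our examples comply, add $Q(\anchor,t)$ for a fresh term $Q$ and every $t\in\sig(K)\cup\{Q\}$ other than $\anchor$. This affects none of the claims about them.}
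\end{definition}

\begin{definition}[Soundness]
A function $f$ that maps pairs $(O,K)$ to ontologies is \emph{sound} on a class of pairs if $f(O,K)$ is consistent for every pair in the class with $O$ and $K$ consistent.
\end{definition}

\begin{definition}[Model extensibility]
An ontology is \emph{model extensible} if it has a model that remains a model whenever any set is added to its domain, the values of all terms being kept.
\end{definition}

\begin{example}\label{ex:K}
The annotation $K=\{\ct{prov}(\anchor,\ct{w}),\ \ct{Wiki}(\ct{w}),\ (\neg\ct{Wiki})(\anchor)\}$ is consistent. Adding elements to a model cannot falsify these assertions, so $K$ is model extensible. Each of its models has at least two elements.
\end{example}

\section{The \Nd{} Approach}\label{sec:nd}

The terms are partitioned into infinite sets $\Nnc$, $\Nc$ and $\Na$ of non-contextual, contextual and anchor terms. All ontologies and annotations given as input have their signatures in $\Nnc$. That set also contains the two \emph{linking terms} $\icpo$ and $\iic$. An annotation $K$ comes with a name $\rep(K)\in\Na$, an injection $\ren_K:\Nnc\to\Nc$, and a term $\top_K\in\Nnc$ that does not occur in the ontologies to be contextualized.

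\subsection{The Contextualization Function}

Fix $K$. Write $T$ for $\ren_K(\top_K)$, and let $T^1=T$ and $T^2=T\times T$. We perform relativization and renaming in one pass.

\begin{definition}[Translation]\label{def:star}
Put $t^*=\ren_K(t)$ for a term $t$, and $\top^*=T$. For any other concept or role $X$ of arity $k$, obtain $X^*$ by applying the constructor of $X$ to the translated constituents and, if the constructor is unbounded, intersecting the result with $T^k$. For an axiom $\alpha$, obtain $\alpha^*$ by translating its concepts, roles and individuals.
\end{definition}

\begin{definition}[Contextualization in \Nd]\label{def:fnd}
The ontology $\fnd(O,K)$ contains, for every $\alpha\in O$:
\begin{itemize}
\item[(S)] the statement $\alpha^*$;
\item[(B)] the bounds $t^*\sqsubseteq T$, \ $T(t^*)$, \ $\exists t^*.\top\sqsubseteq T$ and $\top\sqsubseteq\forall t^*.T$, for each term $t$ in $\alpha$;
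\item[(L)] the links $\icpo(t^*,t)$ and $\iic(t^*,\rep(K))$, for each term $t$ in $\alpha$;
\item[(C)] the set $\Cx(K)$ of assertions of $K$, with $\rep(K)$ replacing $\anchor$ as an argument.\footnote{The rules of~\cite{ZG} replace the two arguments of $R(\anchor,\anchor)$ one at a time. Our proofs apply to either reading.}
\end{itemize}
\end{definition}

The axioms (B) say exactly that the three values of $t^*$ lie within the concept $T$, as an element, a subset and a binary relation.

Definitions 9--11 of~\cite{ZG} describe the same function, except that they omit the intersection with $T$ for ${\leq}nR.C$ and ${\geq}0R.C$. We denote that uncorrected function by $\fold$ and return to it in Sect.~\ref{sec:printed}.

\subsection{Soundness of \Nd}

\begin{theorem}[Soundness]\label{thm:sound}
Let $K$ be a model extensible annotation that uses neither linking term as a role. Then $\fnd(O,K)$ is consistent for every consistent ontology $O$.
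\end{theorem}

One lemma is needed.

\begin{lemma}\label{lem:star}
Let $\Sigma\subseteq\Nnc\setminus\{\top_K\}$, and let $\I$ and $\M$ be interpretations with
\begin{equation}\label{eq:copy}
T^{\M_c}=\Delta^\I\qquad\text{and}\qquad(t^*)^\M=t^\I\ \text{ for all }t\in\Sigma.
\end{equation}
Then $(X^*)^\M=X^\I$ for every concept or role $X$ over $\Sigma$. Hence an axiom $\alpha$ over $\Sigma$ holds in $\I$ if and only if $\alpha^*$ holds in $\M$.
\end{lemma}

\begin{proof}[Lemma~\ref{lem:star}]
We use induction on $X$. Terms and $\top$ are covered by~\eqref{eq:copy}. For any other $X$, the constituents have the same values in $\I$ as their translations have in $\M$. By~(a), the constructor yields the same condition $\varphi$ on both sides, and in $\M$ it defines the set $\{z\in(\Delta^\M)^k\mid\varphi(z)\}$. If the constructor is unbounded, the translation intersects this set with $(\Delta^\I)^k$. If it is bounded, the set already lies in $(\Delta^\I)^k$ by~(b). As $\Delta^\I\subseteq\Delta^\M$, in both cases
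\[
(X^*)^\M=\{z\in(\Delta^\I)^k\mid\varphi(z)\}=X^\I.
\]
Finally, $\alpha$ in $\I$ and $\alpha^*$ in $\M$ state the same inclusion or membership between the same values.\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:sound}]
Let $\I\models O$. By extensibility, $K$ has a model $\J$ with $\Delta^\I\subseteq\Delta^\J$. Obtain $\M$ from $\J$ by three changes:
\begin{enumerate}
\item redefine $T$ and the terms $t^*$ by~\eqref{eq:copy}, with $\Sigma=\sig(O)$;
\item give $\rep(K)$ the values of $\anchor$;
\item interpret both linking terms, as roles, by $\Delta^\J\times\Delta^\J$.
\end{enumerate}
These changes concern $\Nc$, $\Na$ and $\Nnc$ respectively, and $\ren_K$ is injective, so they do not conflict. None alters a value that $K$ uses. Thus $\M\models K$, and change~2 gives (C). Change~3 gives (L). The values of each $t^*$ come from $\I$, so they lie within $\Delta^\I=T^{\M_c}$, which gives (B). Lemma~\ref{lem:star} gives (S).\qed
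\end{proof}

\subsection{Why the Corrections Are Needed}\label{sec:printed}

Theorem~1 of~\cite{ZG} asserts that $\fold(O,K)$ is consistent whenever $O$ is consistent, $K$ is model extensible, and $\sig(O)\cap\sig(K)=\emptyset$. The next two examples meet all these hypotheses. Each also shows that one of our corrections is needed even when the other is made.

\begin{example}[Number restrictions]\label{ex:count}
Take $K$ from Example~\ref{ex:K} and $O=\{{\leq}1R.\bot\sqsubseteq\{o\}\}$. The left-hand side denotes the whole domain, so the models of $O$ are the one-element interpretations. The uncorrected translation is ${\leq}1R^*.\bot\sqsubseteq\{o^*\}$, which still forces a one-element domain. Since $\Cx(K)$ requires two elements, $\fold(O,K)$ is inconsistent. The same happens with ${\geq}0R.\bot$ in place of ${\leq}1R.\bot$.
\end{example}

\begin{example}[Linking roles]\label{ex:link}
Let $L$ be either linking term, let $O=\{A(o)\}$, and let $K=\{(\forall(\top\times\top).\forall L.\bot)(\anchor)\}$. This annotation says that the role $L$ is empty, so it is model extensible. But (L) asserts that $L$ contains a pair. Hence both $\fold(O,K)$ and $\fnd(O,K)$ are inconsistent.
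\end{example}

Both corrections agree with the evident intent of~\cite{ZG}. The sketch of its Lemma~1 claims that every construct sensitive to the domain is intersected with $\top_K$. Its proof of Theorem~1 defines the linking roles with no regard to constraints from $K$.

Our argument also covers the uncorrected function in the following cases.

\begin{proposition}[The uncorrected function]
Suppose that $K$ uses neither linking term as a role. Then $\fold(O,K)$ is consistent if either
\begin{enumerate}
\item $O$ is consistent and contains no restriction ${\leq}n$ or ${\geq}0$, and $K$ is model extensible; or
\item $O$ and $K$ have models of the same cardinality.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case $\fold(O,K)=\fnd(O,K)$. In the second, use a bijection to obtain $\I\models O$ and $\J\models K$ on the same domain. The three changes above produce a model of $\fnd(O,K)$ in which $T$ is the whole domain. Intersections with $T$ then have no effect, so it is also a model of $\fold(O,K)$.\qed
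\end{proof}

The second case applies to every consistent $O$ if the assertions of $K$ use only terms as concepts and roles, as in the running example of~\cite{ZG}. Such a $K$ holds on any domain when all concepts and roles are interpreted as full.

\subsection{Inconsistency and Inference Preservation}

Reading~\eqref{eq:copy} as a definition of $\I$ rather than of $\M$ gives corrected forms of Theorems~4 and~5 of~\cite{ZG}.

\begin{theorem}[Preservation]\label{thm:preserve}
Let $K$ be any annotation and let $\sig(O)\neq\emptyset$.
\begin{enumerate}
\item If $O$ is inconsistent, so is $\fnd(O,K)$.
\item If $O\models O'$ and $\sig(O')\subseteq\sig(O)$, then $\fnd(O,K)\models\fnd(O',K)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\M\models\fnd(O,K)$. By (B), the set $T^{\M_c}$ is non-empty, and the values of $t^*$ lie within it for all $t\in\sig(O)$. So some interpretation $\I$ satisfies~\eqref{eq:copy} with $\Sigma=\sig(O)$. Lemma~\ref{lem:star} gives $\I\models O$, which proves the first claim. For the second, we get $\I\models O'$, and the lemma gives $\M\models\alpha^*$ for all $\alpha\in O'$. The remaining axioms of $\fnd(O',K)$ belong to $\fnd(O,K)$.\qed
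\end{proof}

The conditions on signatures are not hypotheses in~\cite{ZG}, but they cannot be dropped. Take $K$ as in Theorem~\ref{thm:sound}. The inconsistent ontology $\{\top\sqsubseteq\bot\}$ becomes $\{T\sqsubseteq\bot\}\cup\Cx(K)$, which is consistent. Also, $\{A(o)\}$ entails $\{B\sqsubseteq B\}$, but its contextualization does not entail $T(B^*)$: in the proof of Theorem~\ref{thm:sound}, choose $\Delta^\J\supsetneq\Delta^\I$ and place the individual $B^*$ outside $\Delta^\I$.

\section{Annotations in Multiple Contexts}\label{sec:multi}

Section~5 of~\cite{ZG} expects soundness to extend to several contexts when no ontology shares a term with any annotation. This is not enough, since the annotations may contradict one another. For example, $\{\ct{prov}(\anchor,\ct{w}),\ct{Wiki}(\ct{w})\}$ and $\{\ct{prov}(\anchor,\ct{w}),(\neg\ct{Wiki})(\ct{w})\}$ are each model extensible, but attaching both to $\{A(o)\}$ gives an inconsistent result. A joint hypothesis on the annotations suffices.

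\begin{theorem}[Soundness in multiple contexts]
Let $(O_i,K_i)_{i\in I}$ be a family in which each $O_i$ is consistent and the maps $\ren_{K_i}$ have pairwise disjoint ranges. Suppose that $H=\bigcup_i\Cx(K_i)$ is model extensible and uses neither linking term as a role. Then $\bigcup_i\fnd(O_i,K_i)$ is consistent.
\end{theorem}

\begin{proof}
Choose models $\I_i\models O_i$ and a model $\J\models H$ whose domain contains every $\Delta^{\I_i}$. In the proof of Theorem~\ref{thm:sound}, make change~1 for all $i$ at once, which the disjoint ranges allow, and make change~3. No value used by $H$ is altered, so (C) holds for each $i$. The axioms (L), (B) and (S) hold as before.\qed
\end{proof}

\section{Other Approaches}\label{sec:other}

The only earlier proof we know is that of~\cite{ZG}. It turns a model of $O$ into a model of the relativized ontology and shows that this model can be enlarged (Theorem~3 and Lemma~1 there). It then transports it along the renaming, and separately transports a model of $K$ along the change of anchor. Finally, it joins the two on a disjoint union of domains (the construction of Theorem~2 there) and defines the linking roles pair by pair.

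Our proof modifies one interpretation once. The domains may overlap, because (S) and (C) have no term in common. The linking roles may be total, because they occur only in the positive assertions (L). Neither intermediate theorem is needed. The induction that~\cite{ZG} leaves out is written in full, with~\eqref{eq:sem} reducing all constructors to one step.

The ingredients are classical. Lemma~\ref{lem:star} is a DL form of the relativization lemma of model theory~\cite[Sect.~5.1]{Hodges}, and it is a corrected counterpart of Lemma~1 of~\cite{ZG}. Relativization and domain expansion were used for DL ontologies by Cuenca Grau and Kutz~\cite{CuencaGrauKutz}. The distinction between bounded and unbounded constructors follows the idea of range restriction in database theory~\cite[Chap.~5]{AHV}. Interpreting two disjoint vocabularies on one domain is familiar from the combination of theories~\cite{TinelliHarandi}. No proof above depends on these references.

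\section{Discussion and Future Work}\label{sec:discussion}

The proof uses only facts (a) and (b) about the constructors. Any new constructor whose semantics has the form~\eqref{eq:sem} and satisfies (a) can therefore be added, provided that it is treated as unbounded unless (b) holds. Example~\ref{ex:count} shows what happens when this check is missed.

We have not treated annotations that deliberately constrain the linking roles, for instance by making $\icpo$ functional. Total links need not satisfy such constraints, and by Example~\ref{ex:link} some constraints destroy soundness. It would be useful to know which ones are safe.

\end{document}
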